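# A Short Proof of the Simplex Criterion for Unique Fuzzy Clusters on Finite State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let an $s$-dimensional space of real functions on a finite set contain the constants. Weber and Galliat showed that the associated fuzzy cluster problem has a unique indecomposable solution exactly when the convex hull of the projected data is an $(s-1)$-simplex. Uniqueness means here that the solution contains every indecomposable membership function, up to multiples.

This note gives a self-contained proof from linear algebra and one finite choice. If a cluster never reaches membership 1, some combination of the other clusters lies above it. Take a combination that touches it in as many states as possible. The rescaled difference is then a new indecomposable membership function. No facets, separation theorem or decomposition into extreme rays are needed.

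**Keywords.** cluster analysis, fuzzy sets, indecomposable membership functions, simplex criterion, positive bases.

## 1 Introduction

Weber and Galliat [8] describe the metastable conformations of a molecule by membership functions in the span of the leading eigenvectors of a transfer operator. This point of view also underlies robust Perron cluster analysis [1]. Their main result [8, Theorem 4.4] says that, on a finite state space, a unique indecomposable clustering exists if and only if the eigenvector data have a simplex as their convex hull.

The harder half is to get from uniqueness to the simplex. We know two earlier routes.

The proof in [8] attaches an indecomposable function to every facet of the convex hull. It takes three facts about $(s-1)$-dimensional polytopes for granted: such a polytope has more than $s$ facets unless it is a simplex, each facet contains $s-1$ affinely independent vertices, and each facet lies in a facet of some enclosing simplex.

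A second proof can be assembled from the theory of ordered vector spaces. By Minkowski's theorem, a pointed polyhedral cone is generated by its extreme rays. Hence a unique solution is a *positive basis*, that is, every nonnegative function in its span has nonnegative coordinates. The simplex then comes from cone duality, or from Polyrakis' criterion for the existence of a positive basis [4, 5] (see [2, Theorem 2(ii)] for the finite case). That criterion predates [8] and is the closest earlier result known to us. For the first half of this route, Müller and Regensburger [3] give an elementary treatment following Rockafellar [7]. It consists of a support reduction step, an induction, and a comparison of support-minimal and non-decomposable vectors.

Our proof keeps only the support reduction step. This step is classical: it is the ratio test that produces basic feasible solutions in linear programming, and a version of it is [3, Lemma 2]. The simplification comes from applying it once, to functions with one coordinate fixed at $-1$. This yields an additional indecomposable function directly, so nothing has to be counted, decomposed or dualized. The easier half of the theorem follows the idea of [8, Theorem 4.2], and we prove it in full as well.

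Section 2 contains the definitions and Section 3 the whole proof, which relies on none of the cited results. Section 4 illustrates the construction.

## 2 Membership functions

**Complete systems.** We use the terminology of [8]. Throughout, $\Omega$ is a nonempty finite set, and $I_T$ is an $s$-dimensional space of real functions on $\Omega$ containing the constant function $\mathbf 1$. In applications $I_T$ is the Perron eigenspace of an operator $T$, but $T$ plays no further role. Inequalities between functions are pointwise.

The *membership functions* are the elements of

$$\Gamma_T:=\{\chi\in I_T:\ 0\le\chi\le\mathbf 1\}.$$

A basis $\{\chi_1,\dots,\chi_s\}\subset\Gamma_T$ of $I_T$ with $\chi_1+\dots+\chi_s=\mathbf 1$ is a *complete system*.

**Definition 2.1 (Indecomposability and uniqueness)** A function $\chi\in\Gamma_T$ is *indecomposable* if any two elements of $\Gamma_T$ with sum $\chi$ are linearly dependent. An *indecomposable solution* is a complete system of indecomposable functions. It is *unique* if every indecomposable function is a multiple of one of its members.

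The splittings of $\chi$ in $\Gamma_T$ are the pairs $g,\ \chi-g$ with $g\in I_T$ and $0\le g\le\chi$. So a nonzero $\chi\in\Gamma_T$ is indecomposable exactly when

$$g\in I_T,\quad 0\le g\le\chi\quad\Longrightarrow\quad g\in\mathbb R\chi. \tag{1}$$

**Projections.** Choose any basis $\mathbf 1,v^2,\dots,v^s$ of $I_T$ and put

$$y(x):=(v^2(x),\dots,v^s(x)),\qquad \mathcal C:=y(\Omega)\subset\mathbb R^{s-1}.$$

The set $\mathcal C$ is an *$I_T$-projection* of $\Omega$, and $\operatorname{co}(\mathcal C)$ denotes its convex hull. The projections of [8] are obtained by taking $v^j=\chi_j$ from a complete system.

## 3 Uniqueness of indecomposable solutions

**Extreme elements.** Given a complete system, a state $x_i\in\Omega$ is an *extreme element* of $\chi_i$ if $\chi_i(x_i)=1$. All other members then vanish at $x_i$. (For positive bases such points are known as nodes [6].) If every $\chi_i$ has an extreme element $x_i$, evaluation at $x_i$ reads off the $i$-th coordinate:

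$$g=\sum_{i=1}^s g(x_i)\,\chi_i\qquad\text{for all } g\in I_T. \tag{2}$$

We show first that extreme elements are sufficient for uniqueness, and then that they are necessary.

**Lemma 3.1** *A complete system in which every member has an extreme element is a unique indecomposable solution.*

**Proof:** If $g\in I_T$ and $0\le g\le\chi_i$, then $g(x_j)=0$ for $j\ne i$, so $g=g(x_i)\chi_i$ by (2). Thus $\chi_i$ is indecomposable.

Let $\chi\neq0$ be any indecomposable function. By (2), some $\chi(x_i)$ is positive and $0\le\chi(x_i)\chi_i\le\chi$. By (1), $\chi$ is a multiple of $\chi_i$. $\square$

**Lemma 3.2** *If some member of a complete system has no extreme element, then there is an indecomposable function that is not a multiple of any member.*

**Proof:** Say $\chi_1<1$ everywhere. Then $W:=\operatorname{span}\{\chi_2,\dots,\chi_s\}$ contains the strictly positive function $\mathbf 1-\chi_1$, and a large multiple of this function lies above $\chi_1$. So the set

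$$F:=\{w-\chi_1:\ w\in W,\ w\ge\chi_1\}$$

is nonempty. Choose $f\in F$ with as many zeros as possible. Since $f\notin W$, we have $f\ne0$ and $I_T=\mathbb Rf\oplus W$.

Let $g\in I_T$ with $0\le g\le f$, and write $g=af+h$ with $a\in\mathbb R$ and $h\in W$. Then $h$ vanishes wherever $f$ does. Suppose $h\neq0$. Among the states where $h$ is nonzero, let $x_0$ minimize $f/|h|$, and put $t:=f(x_0)/h(x_0)$. Then $|th|\le f$, so $f-th\in F$. This function vanishes at all zeros of $f$ and also at $x_0$, which is not a zero of $f$. That contradicts the choice of $f$. Hence $g=af$.

By (1), the membership function $f/\max f$ is indecomposable. Its $\chi_1$-coordinate is negative. A membership function that is a multiple of some $\chi_j$ is a nonnegative multiple, and so has no negative coordinate. $\square$

**The simplex criterion.** It remains to express the existence of extreme elements in terms of $\mathcal C$.

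**Theorem 3.3 (Weber and Galliat)** *Let $\Omega$ be finite, let $I_T$ be an $s$-dimensional space of real functions on $\Omega$ containing $\mathbf 1$, and let $\mathcal C$ be any $I_T$-projection of $\Omega$. A unique indecomposable solution, in the sense of Definition 2.1, exists if and only if $\operatorname{co}(\mathcal C)$ is an $(s-1)$-simplex.*

**Proof:** Let $\{\chi_1,\dots,\chi_s\}$ be a unique indecomposable solution. By Lemma 3.2 each $\chi_i$ has an extreme element $x_i$. Applying (2) to the components of $y$ gives

$$y(x)=\sum_{i=1}^s\chi_i(x)\,y(x_i)\qquad(x\in\Omega).$$

This is a convex combination, so $\operatorname{co}(\mathcal C)=\operatorname{co}\{y(x_1),\dots,y(x_s)\}$. These $s$ points are affinely independent. Otherwise $\mathcal C$ would lie in an affine hyperplane, whose equation would be a nontrivial linear relation among $\mathbf 1,v^2,\dots,v^s$.

Conversely, let $\operatorname{co}(\mathcal C)$ be an $(s-1)$-simplex. A vertex is not a convex combination of other points of the simplex, so the vertices are points $y(x_1),\dots,y(x_s)$ of $\mathcal C$. Let $\chi_i(x)$ be the $i$-th barycentric coordinate of $y(x)$. It is an affine function of $y(x)$, so $\chi_i\in I_T$. The $\chi_i$ are nonnegative and sum to $\mathbf 1$, and $\chi_i(x_j)=\delta_{ij}$ makes them linearly independent. They form a complete system with extreme elements, and Lemma 3.1 applies. $\square$

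## 4 Example

**Example 4.1 (Trapezoid)** On four states consider the complete system

$$\chi_1=(0,0,\tfrac12,\tfrac12),\qquad \chi_2=(1,0,\tfrac12,0),\qquad \chi_3=(0,1,0,\tfrac12).$$

The projection $y=(\chi_2,\chi_3)$ consists of the corners of a trapezoid, and $\chi_1$ has no extreme element. In Lemma 3.2 the elements of $F$ are

$$a\chi_2+b\chi_3-\chi_1=\left(a,\ b,\ \tfrac{a-1}2,\ \tfrac{b-1}2\right),\qquad a,b\ge1.$$

The number of zeros is largest for $a=b=1$. This gives the additional indecomposable function $f=(1,1,0,0)$.

**Remark.** The example also shows why uniqueness has to be understood as in [8] and Definition 2.1. Here

$$I_T=\{g\in\mathbb R^4:\ g_1+2g_4=g_2+2g_3\}.$$

A nonzero $g\in\Gamma_T$ is therefore positive at one of the states $1,4$ and at one of the states $2,3$. The four resulting pairs are the supports of $\chi_1,\chi_2,\chi_3,f$, and each pair supports only a one-dimensional subspace of $I_T$. By (1), these four functions are all the indecomposable ones, up to multiples.

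The representations of $\mathbf 1$ by them are

$$\mathbf 1=(1+t)\chi_1+(1-t)\chi_2+(1-t)\chi_3+tf.$$

Only $t=0$ gives three positive coefficients and one zero coefficient. So there is exactly one indecomposable solution, although the convex hull is not a simplex. Because of $f$, this solution is not unique in the sense of Definition 2.1.

## 5 Conclusion

We have proved the simplex criterion of [8] under its original hypotheses: a finite state space and an $s$-dimensional function space containing the constants, for every $s\ge1$. The proof differs from the earlier routes in the following ways:

- Uniqueness is tested one cluster at a time. A single missing extreme element produces a function that violates it.
- That function is found by maximizing a number of zeros. This one choice replaces the facet count and the enclosing simplices of the first route, and the cone decomposition and positive basis criterion of the second.
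- Geometry enters only in the final translation, through the definition of a simplex and its barycentric coordinates.
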